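\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Conditional Gaussian equivalence]{Conditional Gaussian equivalence for random matrices with independent isotropic columns and concentrated quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W$ be an $m\times n$ random matrix, $m\asymp n$, with independent isotropic columns whose quadratic forms obey a law of large numbers. We consider the average of a bounded Lipschitz loss of finitely many linear functionals of the columns. We show that its minimum over an arbitrary subset of the unit ball is determined asymptotically by matrices that are Gaussian outside a subspace of bounded dimension. We assume neither convexity, nor independence within a column, nor a central limit theorem on the constraint set.

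Suppose that the squared marginals are also uniformly integrable. Then the smallest singular value of $W^\top$ restricted to any subset of the unit ball equals its Gaussian value up to $o(\sqrt n)$, and for identically distributed columns this property is equivalent to the hypothesis on quadratic forms. The largest restricted singular value is asymptotically that of a Gaussian matrix enlarged by $o(n)$ columns of $W$. Examples include isotropic log-concave columns, and products $BA$ of any inner dimension in which $B$ has orthonormal rows and $A$ has independent standardized, uniformly subexponential entries.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian matrices serve as the benchmark of high-dimensional probability, and much of random matrix theory asks which other ensembles behave like them. The answer is best understood for the spectrum. Applications in convex geometry, compressed sensing and learning theory depend on something finer, namely the action of the matrix on a prescribed set. For an $m\times n$ matrix $M$ and a nonempty subset $T$ of the Euclidean unit ball $B_2^m$, put
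\[
s_T(M)=\inf_{v\in T}|M^\top v|,\qquad \|M\|_T=\sup_{v\in T}|M^\top v|,
\]
where $|\cdot|$ is the Euclidean norm. For $T=B_2^m$ the second quantity is the spectral norm. If $T$ is the dual ball of a normed space, it is the operator norm of $M$ from $\ell_2^n$ to that space. We study these quantities, and more general optimization problems, when only the columns of the matrix are independent.

\subsection{Matrices with independent entries}

Let $G$ be an $m\times n$ matrix with independent standard Gaussian entries. Write $w(T)=\E\sup_{v\in T}\ip gv$, where $g$ is a standard Gaussian vector. For $T\subset S^{m-1}$, Gordon's inequalities \cite{Gordon} give
\begin{equation}\label{gordon}
\E s_T(G)\ge \sqrt n-1-w(T),\qquad \E\|G\|_T\le \sqrt n+w(T).
\end{equation}
Oymak and Tropp \cite{OT} extended the lower bound, with the same leading constants, to independent symmetric standardized entries having more than four moments. They obtained a matching upper bound for $s_T$ under convexity. Lindeberg's method gives universality for many other optimization problems with independent entries; see \cite{Chatterjee,KM,HanShen}.

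These arguments rely on the coordinates. A linear form $\ip vX$ in independent variables is nearly Gaussian when $\|v\|_\infty$ is small. A general unit vector differs from such a vector by a sparse one, and there are few sparse vectors.

\subsection{Matrices with independent columns}

Now let $W=(W_1,\dots,W_n)$ have independent columns in $\R^m$. The Gaussian order $\sqrt m+\sqrt n$ of the spectral norm persists in several such models. Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} treated isotropic log-concave columns. Vershynin \cite{Vershynin} treated $W=BA$, where $B$ is a deterministic $m\times N$ contraction and $A$ has independent centered entries with bounded moments of some order greater than four. For entries with bounded subexponential norm, Dai, Su and Wang \cite{DSW} obtained
\[
(\E\|BA\|^q)^{1/q}\le Cq(\sqrt m+\sqrt n),\qquad q\ge1,
\]
whatever the inner dimension $N$. Their proof passes through a comparison with Gaussian variables that loses constant factors. Our starting point is the question of how far such a comparison holds without loss.

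Call a random vector $X\in\R^m$ \emph{isotropic} if $\E XX^\top=I$, and set
\[
\varepsilon(X)=\frac1m\sup_{M=M^\top,\ \|M\|\le1}\E\big|\ip{MX}{X}-\tr M\big|.
\]
The condition $\varepsilon(X)\to0$ governs the Marchenko--Pastur law \cite{BZ,Yaskov}. Stronger concentration of quadratic forms has recently been shown to give the anisotropic local law \cite{MM} and the Tracy--Widom law \cite{CL}. Conditions of this kind also appear in work of Abbasi, Salehi and Hassibi \cite{ASH} on convex recovery problems.

For nonconvex problems, the closest general result we know is due to Montanari and Saeed \cite{MS}; see also Hu and Lu \cite{HL}. It compares $W$ with $G$ under the assumption that $\ip vX$ is asymptotically Gaussian for every $v$ in the constraint set. This assumption fails for random signs as soon as that set contains a coordinate vector. In particular neural network models, a failure of Gaussian equivalence has been repaired by keeping a low-dimensional non-Gaussian component \cite{DKLPS,WHLFM}. We prove that a correction of this type is always sufficient when quadratic forms concentrate.

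Throughout the paper, $n\to\infty$ and $\gamma^{-1}\le m/n\le\gamma$ for a fixed $\gamma\ge1$. The columns of $W$ are independent and isotropic. Their laws may depend on $j$ and $n$. The Gaussian matrix $G$ is independent of $W$. The main hypothesis is
\begin{equation}\tag{Q}
\frac1n\sum_{j\le n}\varepsilon(W_j)\longrightarrow0 .
\end{equation}

For a subspace $F\subset\R^m$ with orthogonal projection $P_F$, define the hybrid matrix
\[
W^F=P_FW+P_{F^\perp}G .
\]
Fix $k\ge1$, and let $\cB_k$ be the set of $m\times k$ matrices of Hilbert--Schmidt norm at most one. Given $T\subset\cB_k$, losses $\ell_j:\R^k\to\R$ and a penalty $h:T\to\R$, put
\[
\cR(M,T)=\inf_{V\in T}\Big\{\frac1n\sum_{j\le n}\ell_j(V^\top M_j)+h(V)\Big\},\qquad \inf\emptyset=+\infty .
\]

We also need a substitute for the $\ell_\infty$ norm. For an isotropic vector $X$ and a matrix $V$ with $m$ rows, define
\begin{equation}\label{stein}
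\Psi_X(y)=\E\big[(iX+y)e^{i\ip yX}\big],\qquad
p_X(V)=\sup_{|t|\le1}\ \sup_{y\in\R^m}\frac{|\ip{Vt}{\Psi_X(y)}|}{(1+|y|)^3}.
\end{equation}
The vector $\Psi_X(y)$ is the error in Gaussian integration by parts, so $p_X=0$ for standard Gaussian $X$. For independent signs, $p_X(z)\asymp\|z\|_\infty$ on vectors. Write $p=n^{-1}\sum_jp_{W_j}$. Our main result is the following.

\begin{theorem}\label{main}
Assume {\rm(Q)}. Fix $k\ge1$ and a deterministic subspace $F_0\subset\R^m$ of dimension at most $k$. Call a subspace $F$ admissible if $F\supset F_0$ and $\dim F\le\dim F_0+k$. There are $\delta_n\to0$ and a deterministic family $\cF$ of $e^{o(n)}$ admissible subspaces such that the sets
\[
\cC_F=\{V\in\cB_k:\ p(P_{F^\perp}V)\le\delta_n\},\qquad F\in\cF,
\]
cover $\cB_k$. For every fixed $L$, the following statements hold uniformly over all $L$-Lipschitz losses $\ell_j:\R^k\to[-L,L]$, all nonempty $T\subset\cB_k$, and all penalties $h$ that are bounded below.

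{\rm(a)} We have
\[
\E\cR(W,T)=\min_{F\in\cF}\E\cR(W^F,T\cap\cC_F)+o(1).
\]

{\rm(b)} If $T$ and $h$ are invariant under $V\mapsto OV$ for every orthogonal $O$ that fixes $F_0$ pointwise, then
\[
\E\cR(W,T)=\inf_{F\ \mathrm{admissible}}\E\cR(W^F,T)+o(1).
\]
\end{theorem}

By the bounded differences inequality, $\cR(W,T)$ is within $\eta$ of its mean with probability at least $1-2e^{-\eta^2n/(2L^2)}$. Thus the theorem also determines its typical value. Part (b) says that an invariant problem sees the law of the data only through its marginals of bounded dimension. Fixing some columns of $V$ in $F_0$ models labels that depend on a few features. Hence (b) covers norm-constrained training of networks with a bounded number of hidden units, provided the resulting loss is bounded and Lipschitz. The example of random signs with $T=\{e_1\}$ shows that $W^F$ cannot in general be replaced by $G$.

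The main new ingredient is a nonasymptotic estimate for a single vector.

\begin{theorem}\label{width}
There is a universal constant $C$ such that every isotropic random vector $X$ in $\R^m$ satisfies
\[
\E\,p_X(g)\le C\sqrt{\frac{m}{\log(2+1/\bar\varepsilon)}},\qquad \bar\varepsilon=\varepsilon(X)+\frac1m .
\]
\end{theorem}

The theorems of Sudakov \cite{Sudakov}, Diaconis and Freedman \cite{DF} and Klartag \cite{Klartag} describe the marginals in most directions. Theorem \ref{width} leads to a description in every direction.

\begin{corollary}\label{marginals}
Let $X\in\R^m$ be isotropic, with $\varepsilon(X)\to0$ as $m\to\infty$. There is a family of $e^{o(m)}$ subspaces of dimension at most one with the following property. To each $v\in S^{m-1}$ one can assign a member $F$ such that the laws of
\[
\big(\ip{P_Fv}{X},\ip{P_{F^\perp}v}{X}\big)\quad\text{and}\quad\big(\ip{P_Fv}{X},|P_{F^\perp}v|\,g_1\big)
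\]
are at bounded Lipschitz distance $o(1)$, uniformly in $v$. Here $g_1$ is a standard normal variable independent of $X$. For fixed $\sigma\in(0,1)$, one has $|P_{F^\perp}v|>\sigma$ outside a set of spherical measure at most $\sigma^me^{o(m)}$.
\end{corollary}

The rate $\sigma^m$ agrees with the large deviation principle of Johnston, Kabluchko and Prochno \cite{JKP} for the cube.

We return to singular values. Since the square is an unbounded loss, we now add uniform integrability:
\begin{equation}\tag{U}
\omega(K):=\sup_{n,j}\ \sup_{|v|\le1}\E\big(\ip v{W_j}^2-K\big)_+\longrightarrow0\qquad(K\to\infty).
\end{equation}
For $S\subset\{1,\dots,n\}$, let $(G,W_S)$ be the matrix obtained by appending the columns $W_j$, $j\in S$, to $G$.

\begin{theorem}\label{sing}
Assume {\rm(U)}, and let $T$ range over the nonempty deterministic subsets of $B_2^m$.

{\rm(a)} If {\rm(Q)} holds, then
\begin{equation}\label{smin}
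\sup_T\E\big|s_T(W)-\E s_T(G)\big|=o(\sqrt n).
\end{equation}

{\rm(b)} If {\rm(Q)} holds, there are $r_n=o(n)$ and $\eta_n\to0$ such that, for each $T$, with probability at least $1-\eta_n$,
\[
\Big|\|W\|_T-\max_{|S|\le r_n}\|(G,W_S)\|_T\Big|\le\eta_n\big(\|W\|_T+\sqrt n\big).
\]

{\rm(c)} If the columns are identically distributed and \eqref{smin} holds, then {\rm(Q)} holds.
\end{theorem}

Part (a) includes nonconvex sets, such as the discrete cube and the sparse unit vectors, on which \eqref{gordon} need not be sharp. The extra columns in (b) are necessary. Take random signs, $T=m^{-1/2}\{-1,1\}^m$ and $m=100n$. Then $\|W\|_T\ge\sqrt m$, while \eqref{gordon} gives $\E\|G\|_T\le0.9\sqrt m$.

Part (a) also gives a Dvoretzky--Milman theorem for the kernel.

\begin{corollary}\label{kernel}
Assume {\rm(Q)}, {\rm(U)} and $n\le m$, and fix $\eta>0$. Let $f$ be a deterministic $1$-Lipschitz function on $S^{m-1}$ with mean $\bar f$. With probability $1-o(1)$, uniformly in $f$, every unit vector $v\in\ker W^\top$ satisfies
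\[
|f(v)-\bar f|^2\le2-2\sqrt{n/m}+\eta .
\]
\end{corollary}

Lemma \ref{examples} verifies (Q) and (U) for centered isotropic log-concave columns. It does the same for $W=BA$, with $N$ arbitrary, when $BB^\top=I$ and the entries of $A$ are independent and standardized with uniformly integrable squares. A general contraction factors as $B=(BB^\top)^{1/2}B_1$ with $B_1B_1^\top=I$, after padding $B$ with zero columns and $A$ with Gaussian rows if $N<m$. Since $T$ is arbitrary, Theorem \ref{sing}(a),(b) then holds for $BA$ with $G$ replaced by $(BB^\top)^{1/2}G$. Unlike the bound in \cite{DSW}, these statements require equal variances and comparable $m$ and $n$, and we give no rate for the errors.

We now describe the proof. Concentration of quadratic forms makes the derivative of $\Psi_X$ small in Hilbert--Schmidt norm. As a result, $\Psi_X(v)$ can be recovered from $v$ plus Gaussian noise much longer than $v$. Such a noisy observation can distinguish only $e^{o(m)}$ alternatives. Hence the image of a ball under $\Psi_X$ has small entropy, and Theorem \ref{width} follows. This conclusion resembles the low gradient complexity condition of Chatterjee and Dembo \cite{CD} and Eldan \cite{Eldan}. The case $v=0$ of the recovery estimate is related to work of Hall and Li \cite{HallLi}.

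The dual Sudakov inequality then covers $\cB_k$ by $e^{o(n)}$ sets of small $p$-diameter. An energy increment argument, as in regularity lemmas, assigns a subspace $F$ to each of them. On each set we replace the columns of $W$ by those of $W^F$. Since there are few sets, concentration allows us to take the minimum over all of them.

Section 2 collects standard tools and verifies the examples. Section 3 contains the proofs of the results above.

\section{Preliminaries}

\subsection{Notations}

We write $\|M\|$ and $\|M\|_{\HS}$ for the spectral and Hilbert--Schmidt norms, and $M_j$ for the $j$th column. The pairing $\ip\cdot\cdot$ is extended bilinearly to $\mathbb C^m$. The letters $C,c$ denote positive constants that may change from line to line. They are universal in Lemma \ref{nets} and Section 3.1, and elsewhere may depend on the parameters held fixed. Conditional expectation given the first $j$ columns is denoted by $\E_j$. Infima and suprema of continuous functions are semicontinuous, so the optimal values considered here are measurable.

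The coordinates of an isotropic vector $X$ are orthonormal in $L_2$. Bessel's inequality therefore gives
\begin{equation}\label{bessel}
|\E(X\xi)|^2\le\E|\xi|^2
\end{equation}
for every complex random variable $\xi$. In particular $|\Psi_X(y)|\le1+|y|$. Thus $p_X$ is a seminorm satisfying
\begin{equation}\label{ideal}
p_X(V)\le\|V\|,\quad p_X(VM)\le p_X(V)\|M\|,\quad p_X\big((V^1,\dots,V^q)\big)\le\sum_{a\le q}p_X(V^a).
\end{equation}
The same holds for $p$.

\subsection{Concentration inequalities}

The following facts can be found in \cite{BLM}.

\begin{lemma}\label{conc}
{\rm(i)} If $f$ is a vector-valued $C^1$ function, then $\E|f(g)-\E f(g)|^2\le\E\|Df(g)\|_{\HS}^2$ whenever the right side is finite. If $f$ is real and $1$-Lipschitz, then $\PP\{f(g)-\E f(g)>t\}\le e^{-t^2/2}$ for $t>0$.

{\rm(ii)} Let $Z$ be a sum of $n$ martingale differences, each confined, given the past, to an interval of length $b$. Then $\E e^{\lambda Z}\le e^{nb^2\lambda^2/8}$ for all real $\lambda$. In particular, this applies to a centered function of $n$ independent arguments if changing one argument changes its value by at most $b$.
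\end{lemma}

For an $m\times n$ matrix $M$, set $\Lambda(M)=n^{-1}\sup_{|v|\le1}\sum_j|\ip v{M_j}|$.

\begin{lemma}\label{lln}
If $M$ has independent isotropic columns, then $\E\Lambda(M)\le1+2\sqrt\gamma$. Under {\rm(U)},
\[
\sup_{|v|\le1}\E\big|n^{-1}|W^\top v|^2-|v|^2\big|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Symmetrization and contraction \cite{LT}, with independent signs $\epsilon_j$, give $n\E\Lambda(M)\le n+2\E|\sum_j\epsilon_jM_j|\le n+2\sqrt{mn}$. For the second claim, truncate each $\ip v{W_j}^2$ at $K$. This bounds the expectation by $\sqrt{K/n}+2\omega(K)$.
\end{proof}

\subsection{Nets}

For $0<\rho\le1$, the ball $B_2^d$ can be covered by $(3/\rho)^d$ Euclidean balls of radius $\rho$. We also use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann; see \cite[Section 3.3]{LT}.

\begin{lemma}\label{nets}
Let $q$ be a seminorm on $\R^d$ and let $r>0$. Then $B_2^d$ can be covered by at most $2\exp\big(C(\E q(g))^2/r^2\big)$ balls of $q$-radius $r$ with centers in $B_2^d$.
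\end{lemma}

\subsection{Examples}

\begin{lemma}\label{examples}
Conditions {\rm(Q)} and {\rm(U)} hold in each of the following cases.

{\rm(i)} $W=BA$, where $B$ is a deterministic $m\times N$ matrix with $BB^\top=I$, and $N$ is arbitrary. The columns of $A$ are independent, and the entries within each column are four-wise independent. All entries have mean zero and variance one, and their squares are uniformly integrable.

{\rm(ii)} The columns of $W$ are independent, centered, isotropic and log-concave.
\end{lemma}

\begin{proof}
(i) Let $a$ be a column of $A$, and let $\tau(K)$ be the supremum of $\E a_i^2\mathbf 1_{\{a_i^2>K\}}$ over all entries and all $n$. For symmetric $M$ with $\|M\|\le1$, the matrix $H=B^\top MB$ satisfies $\|H\|_{\HS}^2\le m$ and $\sum_i|H_{ii}|\le m$. The off-diagonal part of $\ip{Ha}a$ has variance at most $2m$. Truncating $a_i^2$ at $K$ in the diagonal part gives
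\[
\E|\ip{Ha}a-\tr H|\le\sqrt{2m}+\sqrt{Km}+2m\tau(K).
\]
This proves (Q). Splitting each $a_i$ at $\sqrt K$ and centering both parts writes $\ip{B^\top v}a=Z'+Z''$, where $\E Z'^4\le3+4K$ and $\E Z''^2\le\tau(K)$ for $|v|\le1$. This proves (U).

(ii) The marginals have uniformly bounded fourth moments, which gives (U). Klartag's thin shell theorem \cite{Klartag} states that $|Y|^2/r\to1$ in probability as $r\to\infty$, uniformly over centered isotropic log-concave $Y\in\R^r$. The convergence also holds in $L_1$, since $\E|Y|^2=r$. Applying this to projections gives $\E\big||PW_j|^2-\tr P\big|=o(m)$ uniformly over orthogonal projections $P$; for rank at most $\sqrt m$, use the trivial bound $2\tr P$. Every symmetric contraction is a convex combination of matrices $2P-I$, so (Q) follows.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{width}}

Write $\Psi=\Psi_X$ and $\varepsilon=\varepsilon(X)$. Since $p_X(g)\le|g|$, we may assume $\bar\varepsilon\le e^{-2}$. Put
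\[
u=\tfrac12\log(1/\bar\varepsilon),\qquad s=\sqrt{u/m},
\]
so that $1\le u\le m$. Fix $R\ge1$.

\emph{Step 1: the derivative of $\Psi$.} Differentiating \eqref{stein} gives
\[
D\Psi(y)=\E\big[(I-XX^\top)e^{i\ip yX}\big]+y\,\E\big[iX^\top e^{i\ip yX}\big].
\]
Let $H$ be the real part of the first term. It is symmetric, and $\|H\|\le2$ by isotropy. Therefore
\[
\|H\|_{\HS}^2=\E\big[(\tr H-\ip{HX}X)\cos\ip yX\big]\le2\varepsilon m .
\]
The imaginary part satisfies the same bound. By \eqref{bessel}, the second term has Hilbert--Schmidt norm at most $|y|$. Hence
\begin{equation}\label{deriv}
\|D\Psi(y)\|_{\HS}^2\le8\varepsilon m+2|y|^2 .
\end{equation}

\emph{Step 2: recovery from a noisy observation.} Let $|v|\le R$. Lemma \ref{conc}(i) and \eqref{deriv} give
\begin{equation}\label{var}
\E|\Psi(v+sg)-\E\Psi(v+sg)|^2\le\frac um(8\varepsilon m+2R^2+2u)\le12u^2R^2\bar\varepsilon .
\end{equation}
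Integrating first over $g$, we find
\[
\E\Psi(v+sg)=\E\big[(iX+v+is^2X)e^{i\ip vX}e^{-s^2|X|^2/2}\big].
\]
The variable $b=e^{-s^2|X|^2/2}-e^{-u/2}$ satisfies $|b|\le1$ and $|b|\le\frac u2\big||X|^2/m-1\big|$. Thus $\E b^2\le u\varepsilon/2$, and \eqref{bessel} yields
\begin{equation}\label{bias}
|\E\Psi(v+sg)-e^{-u/2}\Psi(v)|\le(1+R)\sqrt{u\varepsilon/2}+\frac um\le3uR\sqrt{\bar\varepsilon}.
\end{equation}
Since $\sqrt{\bar\varepsilon}=e^{-u}$, estimates \eqref{var} and \eqref{bias} bound the $L_2$ norm of $e^{u/2}\Psi(v+sg)-\Psi(v)$ by $7uRe^{-u/2}$. With $r=14uRe^{-u/2}$, we obtain
\begin{equation}\label{recover}
\PP\big\{|e^{u/2}\Psi(v+sg)-\Psi(v)|\le r\big\}\ge\frac34 .
\end{equation}

\emph{Step 3: entropy of the image.} We use a Gaussian shift, as in the usual proof of Lemma \ref{nets}. Suppose that $v_1,\dots,v_J\in RB_2^m$ have images under $\Psi$ at mutual distances greater than $2r$. The sets
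\[
E_a=\{y:\ |e^{u/2}\Psi(y)-\Psi(v_a)|\le r\},\qquad a\le J,
\]
are disjoint. The density of the law of $v_a+sg$ with respect to that of $sg$ has second moment $e^{|v_a|^2/s^2}$. By \eqref{recover} and the Cauchy--Schwarz inequality,
\[
\frac9{16}\le\PP\{v_a+sg\in E_a\}^2\le e^{mR^2/u}\,\PP\{sg\in E_a\}.
\]
Summing over $a$ gives $J\le2e^{mR^2/u}$.

Take a maximal such family. Its images form a $2r$-net of $\Psi(RB_2^m)$ and have length at most $2R$. The Gaussian maximal inequality gives
\[
\E\sup_{|v|\le R}|\ip g{\Psi(v)}|\le CR\sqrt{\log(2J)}+2r\sqrt m\le CR^2\sqrt{m/u}.
\]
Finally, splitting the supremum in \eqref{stein} into dyadic shells, we get
\[
\E p_X(g)\le C\sum_{l\ge0}2^{-3l}\,\E\sup_{|v|\le2^l}|\ip g{\Psi(v)}|\le C\sqrt{m/u}.
\]
This proves Theorem \ref{width}. \qed

\subsection{Proof of Theorem \ref{main}}

By (Q), all but $o(n)$ of the numbers $\varepsilon(W_j)$ tend to zero uniformly. Theorem \ref{width} therefore provides positive numbers $\theta=\theta_n\to0$ such that
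\begin{equation}\label{theta}
\E p(P_Eg)\le\E p(g)\le\theta\sqrt m\qquad\text{for every subspace }E\subset\R^m .
\end{equation}
The first inequality is Jensen's. For large $n$, define
\[
J=\big\lfloor\tfrac14\log_3(1/\theta)\big\rfloor,\qquad\delta_n=3J^{-1/4}+2\theta^{1/4}.
\]
Then $\delta_n\to0$. We define $\cC_F$ as in the theorem for every subspace $F$, and write $T_F=T\cap\cC_F$.

\subsubsection{Covering the parameter space}

\begin{lemma}\label{cover}
There is a family $\cF$ of $e^{o(n)}$ admissible subspaces such that the sets $\cC_F$, $F\in\cF$, cover $\cB_k$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Euclidean space of $m\times k$ matrices with columns in $F_0^\perp$. By \eqref{ideal} and \eqref{theta}, the Gaussian mean of $p$ on $\mathcal H$ is at most $k\theta\sqrt m$. Lemma \ref{nets} covers $\cB_k\cap\mathcal H$ by at most $2e^{Ck^2\theta m}$ balls of $p$-radius $\sqrt\theta$. We construct one subspace for each center $V_0$.

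For $0\le l\le J$, put $\rho_l=3^l\sqrt\theta\le\theta^{1/4}$ and
\[
e_l=\min\{\|H\|_{\HS}^2:\ H\in\mathcal H,\ p(H-V_0)\le\rho_l\}.
\]
These numbers are nonincreasing and lie in $[0,1]$. Choose $l<J$ with $e_l-e_{l+1}\le1/J$, and let $H$ attain $e_l$. Let $E\subset F_0^\perp$ be the span of the left singular vectors of $H$ whose singular values exceed $J^{-1/4}$. Then $F=F_0\oplus E$ is admissible.

Let $V\in\cB_k$ be such that $V'=P_{F_0^\perp}V$ satisfies $p(V'-V_0)\le\sqrt\theta$. We show that $V\in\cC_F$. Put $Z=V'-H$, so that $p(Z)\le2\rho_l$ and $\|Z\|\le2$. The matrix $M=-\frac14Z^\top H$ has norm at most one. By \eqref{ideal}, $p(H+ZM-V_0)\le3\rho_l=\rho_{l+1}$. It follows that
\[
-\frac1J\le\|H+ZM\|_{\HS}^2-\|H\|_{\HS}^2\le-\frac12\|Z^\top H\|_{\HS}^2+\frac14\|Z^\top H\|_{\HS}^2 .
\]
Hence $\|Z^\top H\|\le2J^{-1/2}$. Every unit vector in $E$ has the form $Ht$ with $|t|\le J^{1/4}$, so $\|P_EZ\|\le2J^{-1/4}$. Also $\|P_{E^\perp}H\|\le J^{-1/4}$. Since
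\[
P_{F^\perp}V=P_{E^\perp}H+Z-P_EZ,
\]
\eqref{ideal} gives $p(P_{F^\perp}V)\le\delta_n$.
\end{proof}

\subsubsection{Replacing the columns}

For an isotropic vector $X$, put $X^F=P_FX+P_{F^\perp}g$, with $g$ independent of $X$. This vector is also isotropic.

\begin{lemma}\label{clt}
Given $d\ge1$ and $L,\kappa>0$, there is $C=C(d,L,\kappa)$ with the following property. For every isotropic $X\in\R^m$, subspace $F$, $m\times d$ matrix $U$ with $\|U\|_{\HS}\le L$, and $L$-Lipschitz function $f:\R^d\to[-L,L]$,
\[
|\E f(U^\top X)-\E f(U^\top X^F)|\le\kappa+Cp_X(P_{F^\perp}U).
\]
\end{lemma}

\begin{proof}
Let $\phi(y)=\E e^{i\ip yX}$, so that $\Psi_X(y)=\nabla\phi(y)+\phi(y)y$. Write $y=x+z$ with $x\in F$ and $z\in F^\perp$. Since $\ip xz=0$,
\[
\frac d{ds}\Big[e^{s^2|z|^2/2}\phi(x+sz)\Big]=e^{s^2|z|^2/2}\ip z{\Psi_X(x+sz)} .
\]
Integrate over $[0,1]$ and multiply by $e^{-|z|^2/2}$. This gives
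\begin{equation}\label{char}
\big|\E e^{i\ip yX}-\E e^{i\ip y{X^F}}\big|\le(1+|y|)^3p_X(P_{F^\perp}y).
\end{equation}
Both $U^\top X$ and $U^\top X^F$ have second moment at most $L^2$. Multiply $f$ by a Lipschitz cutoff on a large ball, and convolve with a narrow Gaussian density. The radius and width can be chosen in terms of $d,L,\kappa$ so that each expectation changes by at most $\kappa/2$. The new function has the form $\int e^{i\ip t\cdot}\psi(t)\,dt$, where $\int(1+|t|)^4|\psi(t)|\,dt\le C(d,L,\kappa)$. Now apply \eqref{char} with $y=Ut$.
\end{proof}

The next lemma is a Lindeberg argument for a free energy. Its use of polynomial approximation follows an idea in \cite{MS}.

\begin{lemma}\label{swap}
Uniformly over $T,h,\ell_j$ as in Theorem \ref{main} and over all subspaces $F$ with $T_F\ne\emptyset$,
\[
\E\cR(W,T_F)=\E\cR(W^F,T_F)+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. Cover $\cB_k$ by at most $(3/\rho)^{mk}$ Hilbert--Schmidt balls of radius $\rho$. From each nonempty intersection with $T_F$, choose a point where $h$ is within $\rho$ of its infimum on that intersection. The resulting set $\cN\subset T_F$ satisfies
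\[
0\le\cR(M,\cN)-\cR(M,T_F)\le\rho+2\rho L\sqrt k\,\Lambda(M).
\]
By Lemma \ref{lln}, we can fix $\rho$ so that the mean of the right side is at most $\eta$ for both $M=W$ and $M=W^F$. Next fix $\beta\ge1$ with $\gamma k\log(3/\rho)\le\beta\eta$. Then
\[
\Phi(M)=-\frac1{\beta n}\log\sum_{V\in\cN}\exp\Big(-\beta\sum_j\ell_j(V^\top M_j)-\beta nh(V)\Big)
\]
differs from $\cR(M,\cN)$ by at most $\eta$.

For $t\in[0,1]$, form $W(t)$ by choosing, independently for each $j$, the column $W_j$ with probability $t$ and the column $W_j^F$ otherwise. Let $\mu$ be the probability measure on $\cN$ proportional to the summands in $\Phi(W(t))$. Let $\mu_j$ be the same measure with the $j$th loss omitted. It does not depend on the $j$th column, and $\mu_j\le e^{2\beta L}\mu$. Differentiating the product law gives
\begin{equation}\label{interp}
\frac d{dt}\E\Phi(W(t))=-\frac1{\beta n}\sum_j\E\big[\log Z_j(W_j)-\log Z_j(W_j^F)\big],
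\end{equation}
where $Z_j(x)=\int e^{-\beta\ell_j(V^\top x)}\,d\mu_j(V)\in[e^{-\beta L},e^{\beta L}]$.

Approximate the logarithm on this interval within $\eta$ by a fixed polynomial. For each integer $q\ge1$,
\[
Z_j(x)^q=\int\prod_{a\le q}e^{-\beta\ell_j((V^a)^\top x)}\,d\mu_j^{\otimes q}(V^1,\dots,V^q).
\]
The integrand is a bounded Lipschitz function of $U^\top x$, where $U=(V^1,\dots,V^q)$, with bounds depending only on $q,\beta,L$. Condition on the other columns and apply Lemma \ref{clt} to each monomial, with $\kappa$ small enough. By \eqref{ideal}, the $j$th expectation in \eqref{interp} has absolute value at most
\[
3\eta+C\,\E\int p_{W_j}(P_{F^\perp}V)\,d\mu_j(V),
\]
where $C$ does not depend on $n$. Replace $\mu_j$ by $e^{2\beta L}\mu$ and sum over $j$. Since $\cN\subset\cC_F$,
\[
\Big|\frac d{dt}\E\Phi(W(t))\Big|\le3\eta+Ce^{2\beta L}\,\E\int p(P_{F^\perp}V)\,d\mu(V)\le3\eta+Ce^{2\beta L}\delta_n .
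\]
Integrate over $t$, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\cF$ from Lemma \ref{cover}, and ignore those $F$ for which $T_F$ is empty. We have $\cR(W,T)=\min_{F\in\cF}\cR(W,T_F)$. Changing one column changes each term by at most $2L/n$. Lemma \ref{conc}(ii) and the maximal inequality for subgaussian variables give
\[
\E\max_{F\in\cF}\big|\cR(W,T_F)-\E\cR(W,T_F)\big|\le CL\sqrt{\frac{\log(2|\cF|)}n}=o(1).
\]
Together with Lemma \ref{swap}, this proves (a).

The lower bound in (b) follows from (a), since $T_F\subset T$. For the upper bound, let $F$ be any admissible subspace. Let $O$ be an independent Haar element of the group of orthogonal maps fixing $F$ pointwise. For $V\in\cB_k$, each column of $P_{F^\perp}OV$ is uniform on a sphere of radius at most one in $F^\perp$, and $\dim F^\perp\ge m-2k$. By \eqref{theta}, $\E_O\,p(P_{F^\perp}OV)\le Ck\theta$. Therefore
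\[
\PP_O\{OV\notin\cC_F\}\le Ck\theta/\delta_n=o(1).
\]
In particular, every orbit in $T$ meets $T_F$ when $n$ is large, so $\inf_{T_F}h=\inf_Th$.

Fix $W^F$ and $V\in T$. The objective at $OV$ for the matrix $OW^F$ equals the objective at $V$ for $W^F$. If $OV\in\cC_F$, this value bounds $\cR(OW^F,T_F)$ from above. In every case, $\cR(OW^F,T_F)\le\inf_Th+L$ exceeds this value by at most $2L$. Averaging over $O$ and taking the infimum over $V$ gives
\[
\E_O\cR(OW^F,T_F)\le\cR(W^F,T)+o(1).
\]
Since $OW^F$ has the law of $W^F$, Lemma \ref{swap} yields
\[
\E\cR(W,T)\le\E\cR(W,T_F)\le\E\cR(W^F,T)+o(1)
\]
uniformly in $F$. This proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{sing}}

We assume (U), and use Theorem \ref{main} with $k=1$ and $F_0=\{0\}$. For nonempty $T\subset B_2^m$ and bounded $h$, write
\[
\cI(M,T)=\inf_{v\in T}\frac{|M^\top v|^2}n,\qquad\cS(M,T,h)=\sup_{v\in T}\Big\{\frac{|M^\top v|^2}n+h(v)\Big\}.
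\]
Define $\cI_K$ and $\cS_K$ by replacing $|M^\top v|^2$ with $\sum_j\min\{\ip v{M_j}^2,K\}$. For fixed $K$, Theorem \ref{main} applies to $\cI_K$ and to $-\cS_K$. All estimates below are uniform in $T$, $h$ and $F$.

\subsubsection{Truncation and rotation}

The inequality $((a+b)^2-4K)_+\le2(a^2-K)_++2(b^2-K)_+$ shows that $W$, $G$ and all the hybrids $W^F$ satisfy (U) with a common modulus. We continue to call it $\omega$.

\begin{lemma}\label{trunc}
For every $\eta>0$ there are $c,K>0$ such that, if $M$ is any of these matrices and $n$ is large,
\[
\PP\{\cI(M,T)\le\E\cI(M,T)-\eta\}\le e^{-cn},\qquad0\le\E\cI(M,T)-\E\cI_K(M,T)\le3\eta .
\]
\end{lemma}

\begin{proof}
For a set $S$ of indices, put $\zeta_S=\inf_{v\in T}\sum_{j\notin S}\ip v{M_j}^2$. Fix $j\notin S$ and let $d_j=\zeta_S-\zeta_{S\cup\{j\}}\ge0$. Given all columns other than $M_j$, test $\zeta_S$ on an approximate minimizer for $\zeta_{S\cup\{j\}}$. This shows that the conditional means of $d_j$ and $(d_j-b)_+$ are at most $1$ and $\omega(b)$, respectively. In particular,
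\[
\E\zeta_S\ge\E\zeta_\emptyset-|S| .
\]

With $Y_j=\E_jd_j\ge0$, we have $\zeta_S-\E\zeta_S=\sum_{j\notin S}(Y_j-\E_{j-1}Y_j)$. Jensen's inequality gives $\E_{j-1}(Y_j-b)_+\le\omega(b)$. Therefore
\[
\zeta_S-\E\zeta_S\ge\sum_{j\notin S}\big(\min\{Y_j,b\}-\E_{j-1}\min\{Y_j,b\}\big)-n\omega(b).
\]
Choose $b$ with $\omega(b)\le\eta/2$. By Lemma \ref{conc}(ii), $\PP\{\zeta_S\le\E\zeta_S-\eta n\}\le e^{-cn}$ for some $c>0$. The case $S=\emptyset$ is the first claim.

Now choose $0<\alpha\le\eta$ so small that at most $e^{cn/2}$ sets $S$ have $|S|\le\alpha n$. With probability at least $1-e^{-cn/2}$, all these sets satisfy $\zeta_S/n\ge\E\cI(M,T)-2\eta$. Put $K=1/\alpha$. For $v\in T$, consider $S=\{j:\ip v{M_j}^2>K\}$. If $|S|\le\alpha n$, the truncated sum at $v$ is at least $\zeta_S$. Otherwise it is at least $n\ge n\E\cI(M,T)$. Hence $\cI_K(M,T)\ge\E\cI(M,T)-2\eta$ on this event. Taking expectations proves the second claim.
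\end{proof}

\begin{lemma}\label{rot}
Let $\dim F\le1$.

{\rm(i)} There is a coupling of $W^F$ with a standard Gaussian matrix $\widetilde G$ such that
\[
\E\sup_{|v|\le1}\big||(W^F)^\top v|^2-|\widetilde G^\top v|^2\big|=o(n).
\]

{\rm(ii)} For every $\eta>0$ there is $K_0$ such that, for $K\ge K_0$ and large $n$,
\[
0\le\E\cS(W^F,T,h)-\E\cS_K(W^F,T,h)\le\eta .
\]
\end{lemma}

\begin{proof}
The matrix $W^{\{0\}}=G$ has the law of a hybrid of a Gaussian matrix along any line. We may therefore assume that $F$ is spanned by a unit vector $a$. Put $\xi=W^\top a$ and $\xi'=G^\top a$, so that $W^F=a\xi^\top+P_{F^\perp}G$.

(i) Choose an $n\times n$ orthogonal matrix $O$, measurably in $(\xi,\xi')$, such that $|O\xi'-\xi|=d$, where $d=\big||\xi|-|\xi'|\big|$. Since $P_{F^\perp}G$ is independent of $(\xi,\xi')$, the matrix $\widetilde G=P_FG+P_{F^\perp}GO$ is standard Gaussian. Moreover,
\[
O\widetilde G^\top v-(W^F)^\top v=\ip av(O\xi'-\xi).
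\]
The supremum in (i) is thus at most $d(d+2\|\widetilde G\|)$. Lemma \ref{lln} gives $\E d^2\le\E\big||\xi|^2-|\xi'|^2\big|=o(n)$, and $\E\|\widetilde G\|^2\le Cn$. This proves (i).

(ii) Given $W$ and $G$, let $O$ now be Haar distributed on the orthogonal maps of $\R^n$ that fix $\xi$. Then $W^FO$ has the law of $W^F$, and $\cS(W^FO,T,h)=\cS(W^F,T,h)$. Put $b=4+\sqrt\gamma$. The event
\[
\Omega=\{|\xi|\ge\sqrt n/2,\ \|W^F\|\le b\sqrt n\}
\]
has probability $1-o(1)$. The truncation error is always at most $(|\xi|^2+\|G\|^2)/n$. These variables are uniformly integrable, so $\Omega^c$ contributes $o(1)$.

On $\Omega$, fix $v\in T$. Then $y=(W^FO)^\top v$ has the form $\lambda\xi+\rho\Theta$, where $|\lambda|\le2b$, $0\le\rho\le b\sqrt n$, and $\Theta$ is uniform on the unit sphere of $\xi^\perp$. Since $\E_O\Theta_j^4\le C/n^2$,
\[
\frac1n\sum_j\E_O(y_j^2-K)_+\le\frac1n\sum_j(8b^2\xi_j^2-K/2)_++\frac{Cb^4}K .
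\]
The right side does not depend on $v$, so it bounds $\cS(W^F,T,h)-\E_O\cS_K(W^FO,T,h)$ on $\Omega$. Its mean is at most $8b^2\omega(K/(16b^2))+Cb^4/K$, which tends to zero as $K\to\infty$.
\end{proof}

\subsubsection{The smallest restricted singular value}

\begin{proof}[Proof of Theorem \ref{sing}{\rm(a)}]
Fix $\eta>0$ and take $K$ from Lemma \ref{trunc}. Consecutive terms in the following list differ by at most $3\eta+o(1)$:
\begin{gather*}
\E\cI(W,T),\qquad\E\cI_K(W,T),\qquad\min_{F\in\cF}\E\cI_K(W^F,T_F),\\
\min_{F\in\cF}\E\cI(W^F,T_F),\qquad\min_{F\in\cF}\E\cI(G,T_F),\qquad\E\cI(G,T).
\end{gather*}
The first and third comparisons use the truncation estimate of Lemma \ref{trunc}. The second is Theorem \ref{main}(a), and the fourth is Lemma \ref{rot}(i). The last follows from the lower tail bound of Lemma \ref{trunc} and a union bound over $\cF$. Thus $\E\cI(W,T)=\E\cI(G,T)+o(1)$.

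For either matrix, $\E\cI\le1$, and the lower tail bound gives
\[
\E|\cI-\E\cI|=2\E(\E\cI-\cI)_+\le2\eta+2e^{-cn}.
\]
Since $s_T=\sqrt{n\cI}$ and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we obtain \eqref{smin}.
\end{proof}

\subsubsection{The largest restricted singular value}

We treat the large values of $\ip v{W_j}$ separately, as is customary for empirical covariance matrices; see \cite{ALPT}.

\begin{proof}[Proof of Theorem \ref{sing}{\rm(b)}]
Fix $\eta\in(0,1)$. For large $n$,
\begin{equation}\label{gconc}
\PP\{|\cS(G,T,h)-\E\cS(G,T,h)|>\eta\}\le e^{-c(\eta)n}.
\end{equation}
Indeed, cap $|G^\top v|^2/n$ at $(2+\sqrt\gamma)^2$. The supremum becomes a $C/\sqrt n$-Lipschitz function of $G$. By \eqref{gordon} and Lemma \ref{conc}(i), the cap changes its value with probability at most $e^{-n/2}$ and changes its mean by $o(1)$. Gaussian concentration now gives \eqref{gconc}.

A union bound in \eqref{gconc} shows that $\E\cS(G,T,h)=\max_{F\in\cF}\E\cS(G,T_F,h)+o(1)$. Combine this with Theorem \ref{main}(a) and Lemma \ref{rot}. We obtain $K_0$ such that, for every fixed $K\ge K_0$ and all large $n$,
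\begin{equation}\label{supmean}
|\E\cS_K(W,T,h)-\E\cS(G,T,h)|\le\eta .
\end{equation}

For a set $S$ of indices, put $h_S(v)=|W_S^\top v|^2/n$. Let $W'$ be obtained from $W$ by resampling the columns in $S$. It has the law of $W$ and is independent of $h_S$. Also,
\[
|\cS_K(W,T,h_S)-\cS_K(W',T,h_S)|\le K|S|/n .
\]
Given $W_S$, apply Lemma \ref{conc}(ii) and \eqref{supmean} to $W'$, and apply \eqref{gconc} to $G$. The exceptional probability is exponentially small in $n$. A union bound therefore gives $0<\alpha(K)\le\eta/K$ such that, with probability $1-o(1)$,
\begin{equation}\label{allS}
\big|\cS_K(W,T,h_S)-n^{-1}\|(G,W_S)\|_T^2\big|\le4\eta\qquad\text{for all }|S|\le\alpha(K)n .
\end{equation}
Since $n\cS_K(W,T,h_S)\le\|W\|_T^2+K|S|$, the choice $K=K_0$ gives
\begin{equation}\label{lower}
\max_{|S|\le\alpha(K_0)n}\|(G,W_S)\|_T^2\le\|W\|_T^2+5\eta n .
\end{equation}

For the reverse inequality, put $\Lambda_0=(1+2\sqrt\gamma)/\eta$ and $q=\lceil1/\eta\rceil$. Choose $K_0<K_1<\dots<K_q$ so that $\Lambda_0/\sqrt{K_{l+1}}\le\min\{\eta,\alpha(K_l)\}$. By Lemma \ref{lln}, with probability at least $1-\eta-o(1)$ we have $\Lambda(W)\le\Lambda_0$, and \eqref{allS} holds at each of these levels.

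On this event, let $v\in T$. For some $l<q$, the terms $\ip v{W_j}^2$ lying in $(K_l,K_{l+1}]$ sum to at most $\eta|W^\top v|^2$. The set $S=\{j:\ip v{W_j}^2>K_{l+1}\}$ has at most $n\Lambda_0/\sqrt{K_{l+1}}$ elements, and
\[
(1-\eta)|W^\top v|^2\le n\cS_{K_l}(W,T,h_S).
\]
Using \eqref{allS} and taking the supremum over $v$, we get
\begin{equation}\label{upper}
(1-\eta)\|W\|_T^2\le\max_{|S|\le\eta n}\|(G,W_S)\|_T^2+4\eta n .
\end{equation}
Let $\eta$ tend to zero sufficiently slowly in \eqref{upper}, and set $r_n=\eta n$. This choice does not depend on $T$. Since $r_n=o(n)$, inequality \eqref{lower} applies to all $|S|\le r_n$ for every fixed accuracy and large $n$. Taking square roots proves (b).
\end{proof}

\subsubsection{Necessity of the condition on quadratic forms}

We reduce (c) to a statement about determinants. The last step is a variant of Yaskov's necessity theorem for the Marchenko--Pastur law \cite{Yaskov}, and we prove it directly.

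\begin{proof}[Proof of Theorem \ref{sing}{\rm(c)}]
For finite $T$ and $h:T\to\R$, let
\[
Z(M)=\min_{v\in T}\{|M^\top v|^2/n+h(v)\}.
\]
We first show that $\E Z(W)-\E Z(G)\to0$ uniformly in $T$ and $h$. We may assume $\min h=0$. Testing on a minimizer of $h$ and using Lemma \ref{lln} gives $\E(Z-1)_+=o(1)$ for both matrices. With $T_l=\{h\le l\eta\}$, the variable $\min\{Z(M),1\}$ is within $\eta$ of
\[
\min\Big\{1,\ \min_{0\le l\le\lceil1/\eta\rceil}\big(s_{T_l}(M)^2/n+l\eta\big)\Big\}.
\]
The claim follows from \eqref{smin} and Gaussian concentration.

If $\chi_v$ are independent standard Gumbel variables, then $\E\max_v(x_v+\chi_v)$ equals $\log\sum_ve^{x_v}$ plus Euler's constant. For a probability measure $\pi$ with finite support $T$, take $h(v)=-(\log\pi(v)+\chi_v)/n$ and average over $\chi$. This gives
\begin{equation}\label{free}
\sup_\pi\Big|\E\log\int e^{-|W^\top v|^2}d\pi(v)-\E\log\int e^{-|G^\top v|^2}d\pi(v)\Big|=o(n).
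\end{equation}
By weak approximation and dominated convergence, the supremum may be taken over all probability measures on $B_2^m$.

Fix $t\in(0,1]$ and an orthogonal projection $P$. Put
\[
\Delta(M)=\det\Big(I+\frac tmPMM^\top P\Big).
\]
Under the law of $v=\sqrt{t/(2m)}\,Pg$, the mean of $e^{-|M^\top v|^2}$ is $\Delta(M)^{-1/2}$. Both this law and its tilt by $e^{-|M^\top v|^2}$ have second moment at most $1/2$. Hence both give mass at least $1/2$ to $B_2^m$. Conditioning on the ball and using \eqref{free}, we find
\begin{equation}\label{logdet}
\E\log\Delta(W)=\E\log\Delta(G)+o(n),
\end{equation}
uniformly in $P$.

Let $\Delta=\Delta(W)$ and $R=P(I+\frac tmPWW^\top P)^{-1}P$. Superscripts will indicate deleted columns. The identity $\Delta=\Delta^{(j)}(1+\frac tm\ip{R^{(j)}W_j}{W_j})$ shows that $\Delta$ is affine in each $W_jW_j^\top$. Thus $\E\Delta(W)=\E\Delta(G)$. The same identity gives
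\[
D_j:=\frac{\E_j\Delta}{\E_{j-1}\Delta}-1=\frac{t(\ip{Q_jW_j}{W_j}-\tr Q_j)}{m+t\tr Q_j},\qquad Q_j=\frac{\E_{j-1}(\Delta^{(j)}R^{(j)})}{\E_{j-1}\Delta^{(j)}} .
\]
Here $0\preceq Q_j\preceq P$ and $D_j\ge-1/2$. Since $\E D_j=0$,
\[
\log\E\Delta-\E\log\Delta=\sum_j\E\big[D_j-\log(1+D_j)\big].
\]
For $G$, each summand is at most $\E D_j^2\le2/m$. By \eqref{logdet}, the sum for $W$ is $o(n)$. For every $\eta>0$ we have $|x|\le\eta+C(\eta)(x-\log(1+x))$ on $[-1/2,\infty)$. Consequently $n^{-1}\sum_j\E|D_j|\to0$.

It remains to compare $Q_j$ with $P$. By the Sherman--Morrison formula,
\[
\Delta^{(j)}\tr(P-R^{(j)})=\frac tm\sum_{l\ne j}\Delta^{(l,j)}\ip{R^{(l,j)}W_l}{W_l}\le\frac tm\sum_{l\ne j}\Delta^{(l,j)}|W_l|^2 .
\]
The conditional mean $\E_{j-1}(\Delta^{(l,j)}|W_l|^2)$ is at most $|W_l|^2\E_{j-1}\Delta^{(j)}$ if $l<j$, and at most $m\E_{j-1}\Delta^{(j)}$ if $l>j$. Hence $\E\tr(P-Q_j)\le tn$. Since $Q_j$ is independent of $W_j$,
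\[
\frac1m\E\big||PW_j|^2-\tr P\big|\le\frac2t\E|D_j|+2\gamma t .
\]
The left side does not depend on $j$. Average over $j$, let $n\to\infty$, and then let $t\to0$. The convergence is uniform in $P$. As in Lemma \ref{examples}(ii), this implies (Q).
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{marginals}]
Apply Lemma \ref{cover} to $n=m$ independent copies of $X$, with $k=1$ and $F_0=\{0\}$. Assign to $v$ a subspace $F\in\cF$ with $v\in\cC_F$. Lemma \ref{clt} with $U=(P_Fv,P_{F^\perp}v)$ proves the first claim.

For a line $F$ and a uniform vector $\Theta\in S^{m-1}$, the variable $|P_{F^\perp}\Theta|^2$ has density proportional to $x^{(m-3)/2}(1-x)^{-1/2}$ on $(0,1)$. Substituting $x=\sigma^2y$ gives $\PP\{|P_{F^\perp}\Theta|\le\sigma\}\le\sigma^{m-1}$. A union bound over $\cF$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{kernel}]
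Put $t=(2-2\sqrt{n/m}+\eta)^{1/2}$ and $T=\{v\in S^{m-1}:|f(v)-\bar f|\ge t\}$. We may assume that $T$ is nonempty. For $v\in T$ and $\Theta$ uniform on the sphere,
\[
\ip v\Theta=1-\tfrac12|v-\Theta|^2\le1-\tfrac12t^2+t|f(\Theta)-\bar f| .
\]
Concentration on the sphere gives $\E|f(\Theta)-\bar f|\le C/\sqrt m$. Hence $w(T)\le\sqrt n-\eta\sqrt m/2+C$. By \eqref{gordon}, $\E s_T(G)\ge\eta\sqrt m/2-C$. Theorem \ref{sing}(a) now shows that $s_T(W)>0$ with probability $1-o(1)$. On this event $\ker W^\top$ does not meet $T$.
\end{proof}

\end{document}
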